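# Asynchronous Decentralized Learning Is Efficient Against Any Number of Byzantine Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized SGD lets $n$ nodes share the $\Theta(1/\epsilon^2)$ stochastic gradients needed to reach an $\epsilon$-stationary point. In an asynchronous network with $f$ Byzantine nodes, the best known algorithm multiplies each node's share by $f+1$ and requires $n\ge 11f$. This linear overhead has been conjectured to be necessary. It would mean that collaboration saves only a constant factor once a constant fraction of the nodes is faulty.

We determine the optimal overhead for every $f<n$. For identically distributed data, faulty nodes chosen before the execution, failure probability $\delta$ and small $\epsilon$, it is of order
$$\min\left\{f+1,\ \left\lceil\frac{\ln(2(n-f)/\delta)}{\ln(n/f)}\right\rceil\right\}.$$
The overhead is thus logarithmic even when 99% of the nodes are Byzantine. Our algorithm needs no agreement, signatures or timing assumptions. The matching lower bound holds for all randomized algorithms and uses only crash faults. For any constant fraction of honest nodes, a second algorithm divides both the workload and the running time by $n$, up to logarithmic factors.

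## 1 Introduction

Training on $n$ machines (nodes) is attractive because the gradient computations can be shared. A node that runs SGD alone (local SGD) needs $\Theta(1/\epsilon^2)$ stochastic gradients to bring the squared gradient norm below $\epsilon$ [4, 15]. In decentralized SGD (D-SGD), where nodes talk directly to each other and trust no server, each node needs only $O(1/(n\epsilon^2))$ [21].

Two features of real networks threaten this gain. Up to $f$ nodes may be Byzantine, that is, they may behave arbitrarily. The network may also be asynchronous, so that a slow node cannot be told from a faulty one. El-Mhamdi et al. [11] showed that learning is possible in this setting when $n>3f$, at a cost far above that of local SGD.

Farhadkhani et al. [13] then asked whether resilience is compatible with a reduced workload. Their algorithm, MoNNA, uses $O((1+f)/(n\epsilon^2))$ gradients per node when $n\ge11f$, and $O((1+f)^2/(n\epsilon^2))$ when $n>5f$. They left larger fractions open. The published version [14], following [20], conjectures that the factor $1+f$ is tight. In that case a network with 1% faulty nodes would gain only a constant factor, however large it is. This leads to our question:

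**By how much can an asynchronous network with $f$ Byzantine nodes divide the workload of each honest node?**

**Contributions.** Let $h=n-f$, let $\delta$ be the allowed failure probability, and define
$$\kappa:=\min\left\{f+1,\ \left\lceil\frac{\ln(2h/\delta)}{\ln(n/f)}\right\rceil\right\}.\tag{1}$$
We show that the answer is $\Theta(n/\kappa)$ for every $1\le f<n$.

1. **Upper bound.** Our algorithm VeRa (verified relay) has leading workload $O(\kappa/(n\epsilon^2))$. When $f$ is proportional to $n$, this divides the work by about $h/\ln(h/\delta)$, however small a minority the $h$ honest nodes form.
2. **Lower bound.** Every algorithm has workload $\Omega(\kappa/(n\epsilon^2))$, even if faulty nodes can only crash.
3. **Running time.** VeRa shares the work sequentially. A parallel variant, VeRa+, has leading workload and running time $\tilde O(\kappa/(h\epsilon^2))$. This is $\tilde O(1/(n\epsilon^2))$ for any constant fraction of honest nodes.

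**Technical challenges.** The scheduler sees the gradients and decides which ones arrive late. An average of the first $n-f$ gradients can therefore be biased even if nobody lies. Moreover, Byzantine agreement is unavailable when $f\ge n/3$.

We avoid both obstacles by exploiting a gap between search and verification. Decreasing the loss by a given amount takes order $1/\epsilon^2$ gradients, but checking the decrease takes only order $1/\epsilon$. A node can thus wait for verified progress rather than for a fixed number of messages. The lower bound must in turn handle algorithms that gamble on which nodes are honest. We reduce it to a random hitting-set problem.

**Scope.** As in the main text of [13], honest nodes sample from one distribution and need not output the same model. The faulty set is fixed in advance, and the failure event includes non-termination. Our upper bounds contain additive terms of order $\mathrm{poly}(n)/\epsilon$, so the speedups concern small $\epsilon$. Related work is discussed in Section 6.

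## 2 Preliminaries: Model and Problem Formulation

### 2.1 The learning problem

The loss is $Q(\theta)=\mathbb E_{z\sim\mathcal D}[q(\theta,z)]$ for $\theta\in\mathbb R^d$, where $q$ is differentiable in $\theta$. A node accesses $Q$ only by computing stochastic gradients $\nabla q(\theta,z)$ with fresh samples $z\sim\mathcal D$. All nodes start from $\theta_0$.

**Assumption 1** (Smoothness). $\nabla Q$ is $L$-Lipschitz.

**Assumption 2** (Bounded variance). For all $\theta$, $\mathbb E[\nabla q(\theta,z)]=\nabla Q(\theta)$ and $\mathbb E\|\nabla q(\theta,z)-\nabla Q(\theta)\|^2\le\sigma^2$.

**Assumption 3** (Initial gap). $Q(\theta_0)-\inf Q\le\Delta$.

The nodes know $n,f,L,\sigma,\Delta,\epsilon$ and $\delta$. We assume throughout that $1\le f<n$, $0<\delta\le1/8$, and
$$T:=L\Delta/\epsilon\ge1,\qquad B:=\sigma^2/\epsilon\ge1.$$
Local SGD computes $\Theta(TB)$ gradients.

### 2.2 Asynchrony and the adversary

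Nodes communicate over authenticated point-to-point channels. An execution is a sequence of *steps*. In a step, one node receives some of the messages in transit to it and computes at most one stochastic gradient. It may then send messages and, once per execution, produce an output.

The adversary chooses a set $\mathcal F$ of at most $f$ Byzantine nodes before any randomness is drawn. It then controls these nodes and the order of all steps and deliveries. It knows $Q$ and the entire past, including the samples and coins of honest nodes. It must give every honest node infinitely many steps and eventually deliver every message between honest nodes.

An algorithm may use a public random seed. The seed is drawn after $\mathcal F$ is chosen and is visible to the adversary.

### 2.3 Byzantine resilience and its cost

**Definition 1.** An algorithm is *$(f,\epsilon,\delta)$-resilient* if, for every problem satisfying Assumptions 1–3 and every adversary, with probability at least $1-\delta$ every honest node $i$ outputs a point $\hat\theta^{(i)}$ with $\|\nabla Q(\hat\theta^{(i)})\|^2\le\epsilon$. It has *workload* $W$ if a node that follows it never computes more than $W$ stochastic gradients.

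A workload bound that holds only with probability $1-\delta$ can be made certain by truncation, at the price of doubling $\delta$.

We measure *running time* in the usual way for asynchronous systems [23]. Steps carry nondecreasing timestamps, starting from $0$, which the nodes cannot see. Every honest node takes a step in each unit of time, and every message between honest nodes is received within one unit. A unit may contain arbitrarily many steps. The running time is the time by which all honest nodes have output.

## 3 VeRa: Our Algorithm

VeRa cuts the optimization into $N$ *legs* and assigns each leg to a small committee. Every member runs the leg alone and passes on its result, the *baton*. The next committee verifies the baton before using it, so one honest member per committee is enough.

For a large absolute constant $C$, set
$$\nu=\sqrt\epsilon/32,\qquad \rho=2\nu/L,\qquad \eta=\Delta/N,\qquad \lambda=\lceil C\ln(nT/\delta)\rceil .$$

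**Local estimation.** Given finitely many weighted points, let Med be one of these points around which a closed ball of smallest radius holds more than half of the weight [18]. Weights are equal unless stated otherwise.

- Grad$(x)$ estimates $\nabla Q(x)$. It returns the Med of $\lambda$ independent means of $\lceil36\sigma^2/\nu^2\rceil$ stochastic gradients at $x$.
- Diff$(x,x',\xi)$ estimates $Q(x)-Q(x')$ to accuracy $\xi$. It returns the Med of $\lambda$ independent copies of
$$\frac1m\sum_{j=1}^m\Big\langle\nabla q\big(x'+\tfrac jm(x-x'),z_j\big),\,x-x'\Big\rangle,\qquad m=1+\Big\lceil\|x-x'\|^2\Big(\frac{3L}{\xi}+\frac{144\sigma^2}{\xi^2}\Big)\Big\rceil .$$
- Probe$(x)$ computes $\tilde g=\mathrm{Grad}(x)$. If $\|\tilde g\|\le29\nu$, the node broadcasts (candidate, $x$) and ends its leg. Otherwise Probe returns $\tilde g$.

Here and below, to broadcast simply means to send to every node, including oneself.

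**Segments.** A *move* from $x$ along $g$ leads to $x-\rho g/\|g\|$, with any unit direction used if $g=0$. A *segment* is a sequence $x_0,\dots,x_S$ produced by $S$ moves. Its *slope* is $(Q(x_0)-Q(x_S))/(S\rho)$. The segment *passes* if $\mathrm{Diff}(x_0,x_S,S\rho\nu)\ge3S\rho\nu$.

**Verifiable progress.** The *merit* of a point is
$$P(\theta):=Q(\theta_0)-Q(\theta)-\nu\|\theta-\theta_0\|\ \le\ \Delta=N\eta .\tag{2}$$
The penalty keeps points of nonnegative merit close to $\theta_0$, which makes them cheap to verify. The procedure Check$(\theta,k)$ rejects at once if $\|\theta-\theta_0\|>\Delta/\nu$. Otherwise it accepts if and only if
$$\mathrm{Diff}(\theta_0,\theta,\eta/2)-\nu\|\theta-\theta_0\|\ge(k-\tfrac12)\eta .$$

**Committees.** We form the committees $\mathcal C_1,\dots,\mathcal C_N$ in one of two ways.

- *Seeded.* Let $N=\lfloor n/\kappa\rfloor$. The seed is a uniformly random ordering of the nodes, and $\mathcal C_k$ is its $k$-th block of $\kappa$ nodes.
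- *Volunteers.* Let $N=h$. Each node privately joins a uniformly random set of $a:=\min\{h,\lceil\ln(2h/\delta)\rceil\}$ committees. No seed is used.

---

**Algorithm 1: VeRa at an honest node $i$**

Run the following tasks concurrently, and continue them after producing an output.

**Relay.** For each $k$ with $i\in\mathcal C_k$:

1. If $k=1$, let $x=\theta_0$. Otherwise run Check$(\theta,k)$ on the first message (baton, $k,\theta$) from each member of $\mathcal C_{k-1}$ (with volunteers, from each node). Let $x$ be the first point accepted.
2. Run Advance$(x)$. If it returns $x'$, broadcast (baton, $k+1,x'$).

**Output.** On the first message (candidate, $\theta$) from each node, output $\theta$ if $\|\mathrm{Grad}(\theta)\|\le31\nu$ and nothing has been output yet.

**Advance$(x)$.** Let $J=\lambda$ and $S=\lceil2\eta/(J\rho\nu)\rceil$. Make at most $2J$ *attempts*, each as follows.

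1. Build a segment from $x_0=x$, moving each time along the mean of $\lceil64\sigma^2/\nu^2\rceil$ fresh stochastic gradients.
2. Run Probe$(x_s)$ for five independent uniform indices $s\in\{0,\dots,S-1\}$.
3. If the segment passes, set $x=x_S$. Return $x$ once $J$ segments have passed.

---

## 4 Theoretical Analysis

### 4.1 Main results

**Theorem 1.** For every $1\le f<n$, VeRa is $(f,\epsilon,\delta)$-resilient. Its workload is
$$O\Big(\frac\kappa n\,TB+\lambda^2n^2(T+B)\Big)\ \text{ with seeded committees},\qquad O\Big(\frac ah\,TB+\lambda^3n^3(T+B)\Big)\ \text{ with volunteers}.$$

*Proof sketch.* A point accepted for leg $k$ has merit at least $(k-1)\eta$, whoever sent it. An honest member of $\mathcal C_k$ either finds a stationary point or adds $2\eta$ to the merit. In the second case the next committee is sure to accept its baton. By (2), this cannot happen $N$ times. The full proof is in Appendix A.

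**Theorem 2.** There are absolute constants $c,C'>0$ such that the following holds. Let $1\le f<n$, $T\ge C'n\ln n$ and $B\ge C'$, and let $d$ be sufficiently large. Then every $(f,\epsilon,\delta)$-resilient algorithm has workload at least
$$c\,\frac\kappa n\,TB .$$
This holds even with a public seed, and even if faulty nodes can only crash.

*Proof sketch.* We use a loss with $\Theta(T)$ hidden directions, each revealed only by a rare sample. In each phase, the scheduler suspends every node that draws such a sample and waits until the others fall idle. If all the suspended nodes happen to be faulty, they crash and nobody finishes. A small workload means that each node is suspended in few phases. A second-moment argument then shows that the faulty set contains one of the suspended sets with probability above $\delta$. The full proof is in Appendix B.

**Corollary 1.** If $\min\{T,B\}\ge C'\lambda^2n^3$, the optimal dimension-free workload is $\Theta\big(\frac\kappa n\cdot\frac{L\Delta\sigma^2}{\epsilon^2}\big)$.

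| Method | Byzantine tolerance | Leading workload, divided by $TB$ |
|---|---|---|
| Local SGD | $f<n$ | $1$ |
| D-SGD | $f=0$ | $1/n$ |
| MoNNA [13] | $11f\le n$ | $(1+f)/n$ |
| MoNNA [13] | $5f<n$ | $(1+f)^2/n$ |
| VeRa (Theorem 1) | $f<n$ | $\kappa/n$ |
| Lower bound (Theorem 2) | $f<n$ | $\kappa/n$ |
| VeRa+ (Theorem 3) | $f<n$ | $\kappa\lambda/h$, also for running time |

*Table 1: Stochastic gradients per node, up to constant factors. The first four rows are guarantees in expectation. The last three refer to Definition 1.*

### 4.2 Consequences

**Computational workload per node.** Formula (1) has three notable regimes.

- If $f\le n^{0.99}$ and $\delta$ is at least an inverse polynomial in $n$, then $\kappa=O(1)$. The leading workload is that of fault-free D-SGD.
- If $f\ge n/11$, then $\ln(n/f)=\Theta(h/n)$, so $\kappa/n=\Theta(\min\{1,\ln(h/\delta)/h\})$. Only the number of honest nodes matters, and the version without a seed is optimal.
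- If $\delta<2h(f/n)^f$, then $\kappa=f+1$. The conjectured linear overhead is thus the price of an extremely small failure probability.

**Communication complexity.** With seeded committees, each honest node broadcasts at most one vector in the whole execution. MoNNA broadcasts one for every gradient it computes.

**Incomplete topologies.** VeRa uses only eventual authenticated delivery between honest nodes. If signatures are available, flooding provides this on any graph in which the honest nodes form a connected subgraph. Theorem 1 then holds unchanged.

## 5 Dividing the Running Time as Well

The legs of VeRa run one after another, so it may take as long as local SGD. VeRa+ lets each committee member ask the whole network for gradients.

The difficulty is deciding how long to wait for the replies. Waiting for too few lets the scheduler bias them, and waiting for too many lets Byzantine nodes stall the leg. VeRa+ learns whom to wait for. It keeps weights on all possible honest sets and uses the progress of its own solo computation as a clock. The adversary can speed up this clock only by speeding up the optimization.

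VeRa+ uses seeded committees. Let $J=n^2$, and let $S$ be the least power of two that is at least $\max\{2,2\eta/(J\rho\nu)\}$.

**Tracking the current leg.** Node $i$ keeps an index $k_i$, initially $1$, and a point, initially $\theta_0$. For each sender and each $k\in\{2,\dots,N\}$, it runs Check$(\theta,k)$ on the first message (baton, $k,\theta$). If Check accepts and $k>k_i$, the node sets $k_i=k$, adopts $\theta$, and broadcasts (baton, $k-1,\theta$).

A member of $\mathcal C_k$ starts Algorithm 2 from its current point as soon as $k_i\ge k$. If this returns $x'$, it broadcasts (baton, $k+1,x'$). Candidates are handled as in Algorithm 1.

**Helping.** Node $j$ helps the members of $\mathcal C_{k_j-1}\cup\mathcal C_{k_j}$, where $\mathcal C_0=\emptyset$. The requests of each member are numbered from $1$ to $9JS$. Node $j$ works on the highest-numbered request it has received from that member, abandons older ones, and treats each number at most once. Its reply consists of $\lambda$ means $y_{j,1},\dots,y_{j,\lambda}$, each of $\lceil36\sigma^2/(h\nu^2)\rceil$ stochastic gradients at the requested point.

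**Guesses.** A *guess* is a set $G$ of $h$ nodes. It is *complete* for a request once all its members have replied. Its estimate $g_G$ is then the Med of the $\lambda$ vectors $\frac1h\sum_{j\in G}y_{j,l}$, for $l=1,\dots,\lambda$.

---

**Algorithm 2: Advance$(x)$ in VeRa+**

Give every guess weight $1$. Repeat the following $J$ times, keeping the weights throughout, and then return $x$. Run both threads below from $x_0=x$ until one delivers a point. Abort the other and set $x$ to that point.

**Solo thread.** Make $S$ moves, each along Probe of the current point, and deliver the endpoint. This takes $Z:=S\lambda\lceil36\sigma^2/\nu^2\rceil$ gradients. Whenever one of them is computed while the team thread is waiting, *boost* every currently complete guess by multiplying its weight by $1+1/Z$.

**Team thread.** A *run* consists of the following. At most $9J$ runs are started in the whole leg.

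1. For $s=0,\dots,S-1$, broadcast a request at $x_s$. Wait until the complete guesses hold at least a fraction $1/n$ of the total weight, and let $\mathcal G_s$ be the set of these guesses. Move along $g_s$, the weighted Med of $(g_G)_{G\in\mathcal G_s}$.
2. If the segment passes, deliver $x_S$.
3. Otherwise bisect it. Use Diff to estimate the slopes of both halves to accuracy $\nu/(2\log_2S)$, keep the half with the smaller estimate, and repeat until a single move $x_s\to x_{s+1}$ remains.
4. Let $\tilde g=\mathrm{Probe}(x_s)$. *Purge* by setting to zero the weight of every $G\in\mathcal G_s$ with $\|g_G-\tilde g\|>2\nu$. Start a new run from $x$.

---

A node gives its steps cyclically to $2\kappa+3$ slots. One slot examines batons and candidates in order of arrival, two run the threads above, and $2\kappa$ serve the nodes it helps.

**Theorem 3.** For every $1\le f<n$, VeRa+ is $(f,\epsilon,\delta)$-resilient with workload
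$$O\Big(\frac{\kappa\lambda}{h}\,TB+\lambda^4n^5(T+B)\Big).$$
Against every adversary, with probability at least $1-\delta$, its outputs are correct and its running time obeys the same bound.

The proof is in Appendix C. When $h=\Omega(n)$, the leading term is $O(\lambda^2TB/n)$. This running time is optimal up to the factor $\lambda^2$, because $h$ nodes in lockstep need time $\Omega(TB/h)$ even if the faulty nodes are silent [4]. The theorem counts gradients and message delays. Maintaining the weights takes local computation exponential in $n$, whereas VeRa needs only polynomial computation.

## 6 Conclusion & Discussion

With identically distributed data, asynchronous decentralized learning has no breakdown point. Its optimal workload is governed by (1), and Byzantine faults cost no more than crashes. We close with further comparisons.

**Robust aggregation.** Shi et al. [24] prove a linear-overhead lower bound for synchronous methods that pass each round through a robust aggregator. Smaller overheads are known with a trusted server and bounded noise [2], with public data [17], and by identifying and pruning faulty nodes [27]. These analyses do not face a scheduler that chooses which honest gradients arrive.

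**Byzantine majorities.** Judging other nodes with one's own data is an established idea. It appears in Zeno [26] and MeritFed [25], which serve one trusted party, and in the asynchronous method of Jin et al. [19] for strongly convex losses. Basil [12] passes a model around a ring and selects among received models by local loss, and is the closest in spirit to VeRa. VISTA [1] handles adversarial majorities that respond to incentives. To our knowledge, no earlier work beats local SGD for every honest node against a Byzantine majority in the model of Section 2.

**Borrowed techniques.** Random and self-selected committees, and termination with high probability, are familiar from Byzantine agreement [8, 16]. Committees with an honest majority appear in federated learning [3], and sharing tasks among faulty processors is the Do-All problem [10]. We also use normalized descent [9], validation of candidate points [15], multiplicative weights [22], and bisection to locate an error [6]. The hard loss in Theorem 2 is a variant of those in [4, 7]. A scheduler that withholds random outcomes appears in lower bounds for consensus [5].

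**Open questions.** We do not know the optimal workload under heterogeneous data. When $h\ll n$, the running time in Theorem 3 exceeds the lower bound by about $n/h$, up to logarithms. It is also open whether Theorem 3 can be achieved with polynomial local computation.

## A Proof of Theorem 1

### A.1 Skeleton of the proof

**Step-I: Accuracy of the estimates.** A call of Grad is *accurate* if its error is at most $\nu$. A call of Diff$(\cdot,\cdot,\xi)$ is accurate if its error is at most $\xi$.

**Lemma 1.**
(i) If more than half of the weight lies within distance $r$ of $v$, then Med is within $3r$ of $v$.
(ii) Conditioned on the history when it starts, a call is inaccurate with probability at most $e^{-\lambda/8}$.
(iii) Grad costs $O(\lambda B)$ gradients, testing a segment costs $O(\lambda(S+B))$, and Check costs $O(\lambda(NT+N^2B))$.

**Step-II: What accurate estimates certify.**

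**Lemma 2.** Suppose that the calls involved are accurate.
(i) A move from $x$ along $g$ has slope at least $\|\nabla Q(x)\|-2\|g-\nabla Q(x)\|-\nu$.
(ii) A segment of slope at least $4\nu$ passes. A segment that passes has slope at least $2\nu$. A segment of slope at least $2\nu$ increases the merit by at least $S\rho\nu$.
(iii) Check$(\theta,k)$ accepts if $P(\theta)\ge k\eta$. If it accepts, then $P(\theta)\ge(k-1)\eta$.
(iv) Probe$(x)$ sends a candidate if $\|\nabla Q(x)\|\le28\nu$. Every honest candidate meets the output condition at every honest node. Every honest output satisfies $\|\nabla Q\|^2\le\epsilon$.

**Step-III: Progress in one leg.** Call $x$ *flat* if $\|\nabla Q(x)\|\le28\nu$. An attempt is *unlucky* in either of two cases:

- the errors of its $S$ mini-batch means have average norm above $4\nu$;
- more than half of $x_0,\dots,x_{S-1}$ are flat, but none of the five sampled points is.

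**Lemma 3.** Advance costs $O(TB/N+\lambda^2(T+B))$ gradients. With probability at least $1-4^{-\lambda}$, it makes fewer than $J$ unlucky attempts. If this happens and its calls are accurate, then it sends a candidate or returns a point whose merit exceeds that of its input by at least $2\eta$.

**Step-IV: Honest members.**

**Lemma 4.** Under either rule, with probability at least $1-\delta/2$, every committee contains an honest node.

### A.2 Proof of the theorem

Honest nodes make $O(\lambda n^3)$ calls of Grad and Diff in total, and at most $n^2$ calls of Advance. For $C$ large enough, Lemmas 1, 3 and 4 show that the following hold together with probability at least $1-\delta$: all these calls are accurate, every Advance has fewer than $J$ unlucky attempts, and every committee has an honest member. We work on this event.

By Lemma 2(iv), it suffices to show that some honest node sends a candidate. Suppose that none does. We show by induction on $k$ that every honest member of $\mathcal C_k$ broadcasts a baton of index $k+1$ and merit at least $(k+1)\eta$.

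For $k=1$, such a member starts from merit $0$. For $k>1$, it eventually receives a baton of merit at least $k\eta$ from an honest member of $\mathcal C_{k-1}$. By Lemma 2(iii), it accepts this baton unless it has already accepted another. In every case it starts from merit at least $(k-1)\eta$, and Lemma 3 completes the induction step. The case $k=N$ contradicts (2).

It remains to bound the workload. A node examines at most $n$ candidates, at total cost $O(\lambda nB)$. With seeded committees, it runs at most one Advance and $\kappa$ Checks, and $n/(2\kappa)\le N\le n/\kappa$. With volunteers, it runs at most $a\le\lambda$ Advances and $an$ Checks, and $N=h$. Lemmas 1(iii) and 3 give the two bounds. ∎

### A.3 Proofs of the lemmas

*Proof of Lemma 1.* (i) Call the points within $r$ of $v$ good. The ball of radius $2r$ around a good point holds more than half of the weight. Hence so does a ball of radius at most $2r$ around Med, and this ball must contain a good point.

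(ii) By Chebyshev's inequality, each mean in Grad is within $\nu/3$ of $\nabla Q(x)$ with probability at least $3/4$.

For Diff, put $D=\|x-x'\|$. The expectation of one copy is a Riemann sum for
$$Q(x)-Q(x')=\int_0^1\langle\nabla Q(x'+t(x-x')),x-x'\rangle\,dt .$$
The integrand is $LD^2$-Lipschitz, so the bias is at most $LD^2/(2m)\le\xi/6$. The variance is at most $\sigma^2D^2/m\le\xi^2/144$. Each copy is therefore within $\xi/3$ of the target with probability at least $3/4$.

In both cases, Hoeffding's inequality shows that more than half of the $\lambda$ copies are this close, except with probability $e^{-\lambda/8}$. Now apply (i). The result of a call depends only on its arguments and its own fresh samples, so scheduling has no effect on it.

(iii) Testing a segment uses $D\le S\rho$ and $\xi=S\rho\nu$. Check uses $D\le\Delta/\nu$ and $\xi=\Delta/(2N)$. Substitute these values in the definition of $m$. ∎

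*Proof of Lemma 2.* (i) Let $u$ be the unit direction used and $e=\|g-\nabla Q(x)\|$. Then $\langle\nabla Q(x),u\rangle\ge\|g\|-e\ge\|\nabla Q(x)\|-2e$. By smoothness, the slope is at least $\langle\nabla Q(x),u\rangle-L\rho/2$, and $L\rho/2=\nu$.

(ii) The test estimates the slope to within $\nu$ and compares it with $3\nu$. Over $S$ moves, the penalty in (2) grows by at most $S\rho\nu$.

(iii) If $P(\theta)\ge0$, then $\nu\|\theta-\theta_0\|\le\Delta$, so $\theta$ is not rejected at once. Check then estimates $P(\theta)$ to within $\eta/2$.

(iv) A gradient of norm at most $28\nu$ has an estimate of norm at most $29\nu$. An honest candidate has gradient norm at most $30\nu$, so every accurate estimate of that gradient has norm at most $31\nu$. An output has gradient norm at most $32\nu=\sqrt\epsilon$. ∎

*Proof of Lemma 3.* Since $2\eta/(\rho\nu)=1024\,T/N$, we have $JS=O(T/N+\lambda)$. Each attempt costs $O(SB+\lambda(S+B))$, which gives the stated cost.

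Each mini-batch error has expected norm at most $\nu/8$. By Markov's inequality, the first way of being unlucky has probability at most $1/32$. The second has probability at most $2^{-5}$. Both bounds hold conditionally on the earlier attempts. So $J$ or more attempts are unlucky with probability at most $\binom{2J}{J}16^{-J}\le4^{-\lambda}$.

Consider an attempt that is not unlucky. If more than half of its points are flat, it sends a candidate. Otherwise Lemma 2(i) shows that its slope is at least $14\nu-8\nu-\nu=5\nu$, so it passes. Thus, unless a candidate is sent, $J$ segments pass within $2J$ attempts. They increase the merit by at least $JS\rho\nu\ge2\eta$. ∎

*Proof of Lemma 4.* With volunteers, the failure probability is at most $h(1-a/h)^h$. This is zero if $a=h$, and at most $he^{-a}\le\delta/2$ otherwise.

With seeded committees, failure is impossible if $\kappa=f+1$. Otherwise its probability is at most $N(f/n)^\kappa\le N\delta/(2h)$, so it suffices to show that $N\le h$. If $f\ge h$, then $\ln(n/f)\le h/f$ gives $\kappa\ge2f/h\ge n/h$. If $f<h$, then $2h/\delta>n/f$ gives $\kappa\ge2$, and so $N\le n/2<h$. ∎

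## B Proof of Theorem 2

### B.1 Skeleton of the proof

Set
$$M=\lfloor T/7344\rfloor-1,\qquad p=552^2/B,\qquad R=230\sqrt{M+1},\qquad \alpha=\frac{\kappa}{128\,n}.$$
For $C'$ large, $M\ge1$ and $p\le1$. Consider an algorithm with workload $W\le\alpha M/(2p)$. This threshold is $\Omega(\kappa TB/n)$, so it suffices to show that the algorithm is not resilient. We call each gradient computation a *query*.

**Step-I: A loss with rare informative samples.** We use the following result of [7], in the form given in [4, Lemma 2]. There are smooth functions $\Psi$ and $\Phi$, with $\Psi=0$ on $(-\infty,1/2]$, such that
$$F(y)=-\Psi(1)\Phi(y_1)+\sum_{j=2}^{M+1}\big[\Psi(-y_{j-1})\Phi(-y_j)-\Psi(y_{j-1})\Phi(y_j)\big]$$
has these properties:

- $F(0)-\inf F\le12(M+1)$;
- $\nabla F$ is $152$-Lipschitz and $\|\nabla F\|_\infty\le23$;
- if $|y_{M+1}|\le1$, then some index $j$ has $|y_j|\le1$ and $|\partial_jF(y)|\ge1$.

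Define the continuously differentiable maps
$$\chi(s)=1-(1-s)_+^2,\qquad \Pi(y)_j=y_j\,\chi\Big(\sum_{l\ge j}(4|y_l|-1)_+^2\Big),\qquad \varphi(\theta)=\frac{\theta}{\sqrt{1+\|\theta\|^2/R^2}},$$
and let $\tilde F=F\circ\Pi$. For a matrix $U$ with columns $u_1,\dots,u_{M+1}\in\mathbb R^d$ and a sample $z\sim\mathrm{Bernoulli}(p)$, put
$$q_U(\theta,z)=\Big(1-\frac zp\Big)\tilde F(U^\top\varphi(\theta))+\frac zp\,F(U^\top\varphi(\theta))+\frac{\|\theta\|^2}{10}.$$
Let $Q_U=\mathbb E_z[q_U(\cdot,z)]$. Let $U_t$ be $U$ with all columns after the $t$-th replaced by zero. Let $O_t$ be the open set of points $\theta$ such that $|\langle u_j,\varphi(\theta)\rangle|<1/4$ for all $j\ge t$.

**Lemma 5.** Let $U$ have orthonormal columns.
(i) $\nabla Q_U$ is $153$-Lipschitz, $Q_U(0)-\inf Q_U\le12(M+1)$, and the variance of $\nabla q_U$ is at most $276^2/p$.
(ii) $\|\nabla Q_U\|>1/2$ on $O_{M+1}$.
(iii) On $O_t$ we have $q_U(\cdot,0)=q_{U_{t-1}}(\cdot,0)$ and $q_U(\cdot,1)=q_{U_t}(\cdot,1)$.

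Take $\theta_0=0$ and $\ell=306\sqrt\epsilon/L$. By (i), the loss $2\sqrt\epsilon\,\ell\,q_U(\theta/\ell,z)$ satisfies Assumptions 1–3. By (ii), no point of $\ell\,O_{M+1}$ is a valid output for it. We suppress this rescaling below, and we draw $U$ uniformly among matrices with orthonormal columns.

**Step-II: A reference execution.** In this execution all $n$ nodes follow the algorithm. It has $M$ phases, and phase $t$ has $H_t$ rounds. In each round, every node that is not suspended takes one step and receives all its pending messages that are not withheld.

A node that draws $z=1$ is *suspended* until the end of the phase, and the messages it sends in that step are *withheld* until then. Let $A_t$ be the set of nodes suspended in phase $t$. Call phase $t$ *quiet* if prolonging it forever would produce no further query or output.

**Lemma 6.** If $d$ is large enough, there are deterministic lengths $H_1,\dots,H_M$ such that, with probability at least $1-2\delta/3$, all phases are quiet and all outputs made during them lie in $O_{M+1}$.

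**Step-III: The faulty set contains a suspended set.**

**Lemma 7.** Let $A_1,\dots,A_M$ be sets of nodes such that every node belongs to at most $\alpha M$ of them. A uniformly random set $\mathcal F$ of $f$ nodes contains some $A_t$ with probability at least $4\delta$.

### B.2 Proof of the theorem

Draw $\mathcal F$ uniformly among sets of $f$ nodes, independently of everything else. The adversary follows the reference execution until the end of the first phase $t$ with $A_t\subseteq\mathcal F$. It then treats the nodes of $A_t$ as having crashed just before sending their withheld messages. It schedules all other nodes in rounds forever, with no further suspensions. If there is no such phase, it schedules all nodes in rounds after phase $M$. In both cases the schedule is admissible.

A node is suspended at most once for each $1$ among its first $W$ samples. This count is binomial with mean at most $\alpha M/2$. By Chernoff's bound, it exceeds $\alpha M$ with probability at most $e^{-\alpha M/6}$. This is at most $1/(2n)$ because $T\ge C'n\ln n$.

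So the hypothesis of Lemma 7 holds with probability at least $1/2$. The reference execution is independent of $\mathcal F$, and hence some $A_t$ lies in $\mathcal F$ with probability at least $2\delta$.

With probability at least $2\delta-2\delta/3>\delta$, this happens together with the event of Lemma 6. Then no valid output is made up to the end of phase $t$, and no output is made afterwards. Since $f<n$, some honest node fails. By averaging, the failure probability exceeds $\delta$ for some fixed $U$ and $\mathcal F$. ∎

### B.3 Proofs of the lemmas

*Proof of Lemma 5.* (i) We have $Q_U(\theta)=F(U^\top\varphi(\theta))+\|\theta\|^2/10$, which gives the bound on the gap.

Put $\omega=\sqrt{1+\|\theta\|^2/R^2}$. Then $D\varphi=(I-\varphi\varphi^\top/R^2)/\omega$ has norm at most $1/\omega$. Differentiating again gives $\|D^2\varphi\|\le6\|\theta\|/(R^2\omega^3)\le3/R$. Also $\|\nabla F\|\le R/10$. So $\nabla Q_U$ is Lipschitz with constant at most $152+3/10+1/5<153$.

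For the variance, it suffices to show that $\|\nabla F(y)-\nabla\tilde F(y)\|\le276$. Let $r$ be the last index with $|y_r|>1/2$, or $0$ if there is none. For $j\le r$, we have $\Pi(\cdot)_j=y_j$ in a neighborhood of $y$. For $j>r$, we have $|\Pi(y)_j|\le|y_j|\le1/2$.

The derivative $\partial_jF$ depends only on coordinates $j-1$, $j$ and $j+1$. It therefore takes the same value at $y$ and $\Pi(y)$ when $j<r$. It vanishes at both points when $j>r+1$. Omitting terms whose index is out of range, we obtain
$$\nabla F(y)-\nabla\tilde F(y)=\big(\partial_rF(y)-\partial_rF(\Pi y)\big)e_r+\partial_{r+1}F(y)\,e_{r+1}-\partial_{r+1}F(\Pi y)\,\nabla\Pi_{r+1}(y).$$
If $s$ is the argument of $\chi$ in $\Pi_{r+1}$, then $\|\nabla s\|=8\sqrt s$. Hence $\|\nabla\Pi_{r+1}\|\le1+\frac12\cdot2(1-s)_+\cdot8\sqrt s\le9$. The displayed vector thus has norm at most $46+23+207=276$.

(ii) This is the argument of [7]. If $\|\theta\|\ge R/2$, then $\|\nabla Q_U(\theta)\|\ge\frac R{10}(1-2/\sqrt5)>1/2$.

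Otherwise $\omega\le\sqrt5/2$. Let $y=U^\top\varphi(\theta)$, and choose $j$ with $|y_j|\le1$ and $|\partial_jF(y)|\ge1$. Then
$$\langle u_j,\nabla Q_U(\theta)\rangle=\frac1\omega\Big(\partial_jF(y)-\frac{y_j\langle y,\nabla F(y)\rangle}{R^2}\Big)+\frac{\omega y_j}5 .$$
Since $\|y\|\le R/2$, the absolute value of this expression is at least $\frac2{\sqrt5}\cdot\frac{19}{20}-\frac{\sqrt5}{10}>\frac12$.

(iii) Suppose that $|y_j|<1/4$ for all $j\ge t$. Then $\Pi(y)_j=0$ for $j\ge t$, and the other coordinates of $\Pi(y)$ depend only on $y_1,\dots,y_{t-1}$. Moreover, all terms of $F(y)$ with index $j>t$ vanish. ∎

*Proof of Lemma 6.* Choose the lengths one after another. An infinite phase $t$ contains at most $n(W+1)$ queries and outputs, so the last of them occurs in a finite round. Hence some $H_t$ makes phase $t$ quiet with probability at least $1-\delta/(3M)$.

Now consider an *idealized* execution with the same randomness and scheduling rule. In its phase $t$, a query is answered using $U_{t-1}$ if $z=0$ and using $U_t$ if $z=1$.

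A node that draws $z=1$ makes no further query in that phase, and its answer reaches nobody before the phase ends. So every query point of phase $t$ is a function of $U_{t-1}$ and of randomness independent of $U$. Similarly, every output is a function of $U_M$ and of such randomness.

Given $U_{t-1}$, each $u_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d-M$. Since $\|\varphi\|\le R$, Chebyshev's inequality shows that a given query of phase $t$ lies outside $O_t$ with probability at most $16(M+1)R^2/(d-M)$. The same bound applies to an output and $O_{M+1}$.

Take a union bound over $M$ phases, at most $nW$ queries per phase, and $n$ outputs. For large $d$, all these points lie in their respective sets with probability at least $1-\delta/3$. On this event, Lemma 5(iii) and induction on the steps show that the idealized and reference executions coincide. ∎

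*Proof of Lemma 7.* The average size of the sets is at most $\alpha n=\kappa/128$. So at least half of them have size at most $s:=\lfloor\kappa/64\rfloor$. Call these sets *small*. If $s=0$, some $A_t$ is empty and we are done.

Otherwise $\kappa\ge64$, so (1) gives $\kappa\le2f$ and $\kappa\le2\ln(2h/\delta)/\ln(n/f)$. In particular $s\le f/2$, and therefore
$$\frac{n-s}{f-s}\le1+\frac{2h}f\le\Big(\frac nf\Big)^2 .$$
Let $X$ be the fraction of small sets, counted with multiplicity, that lie in $\mathcal F$. Then
$$\mathbb E X\ge\Big(\frac{f-s}{n-s}\Big)^s\ge\Big(\frac fn\Big)^{2s}\ge\Big(\frac\delta{2h}\Big)^{1/16}.$$

If $2h\le1/\delta$, this already gives $\Pr[X>0]\ge\mathbb EX\ge\delta^{1/8}\ge4\delta$.

If $2h>1/\delta$, then $\mathbb EX\ge(2h)^{-1/8}$. Using $\ln(n/f)\ge h/n$, we also get $\alpha\le\ln(2h)/(32h)$. Every node lies in at most a fraction $2\alpha$ of the small sets. So exchanging one honest node with one faulty node changes $X$ by at most $2\alpha$.

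Reveal the $h$ honest nodes one at a time. The conditional laws for two possible values of the next node are mapped to each other by a transposition, which alters the honest set by at most one exchange. The Doob martingale of $X$ thus has increments bounded by $2\alpha$, and $\operatorname{Var}X\le4h\alpha^2$. By Chebyshev's inequality,
$$\Pr[X=0]\le\frac{\ln^2(2h)}{128\,(2h)^{3/4}}\le\frac12 .$$
Hence $\Pr[X>0]\ge1/2\ge4\delta$. ∎

## C Proof of Theorem 3

### C.1 Skeleton of the proof

Fix a set $\mathcal H$ of $h$ honest nodes. Let $b=\lambda\lceil36\sigma^2/(h\nu^2)\rceil$ be the cost of one reply. The parameters satisfy
$$JS=O(T/N+n^2),\qquad b=O(\lambda B/h+\lambda),\qquad Z/n=O(Sb),\qquad \log_2S=O(\lambda).\tag{3}$$
By the definition of Diff, items 2–4 of one team run cost $O(\lambda^4(S+B))$ gradients.

For each request of an honest node, consider the fresh samples that the members of $\mathcal H$ would use to answer it. They define $g_{\mathcal H}$, whether or not all the replies are ever computed. They are independent of the history at the time of the request. As in Lemma 1(ii), $g_{\mathcal H}$ is within $\nu$ of the true gradient except with probability $e^{-\lambda/8}$.

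Honest nodes make $O(n^3T)$ requests and calls of Grad and Diff in total. For $C$ large, the following therefore hold together with probability at least $1-\delta$: all these calls are accurate, every $g_{\mathcal H}$ is within $\nu$ of the true gradient, and every committee has an honest member. We work on this event. The next three lemmas concern one honest execution of Algorithm 2.

**Step-I: Failed runs eliminate guesses.**

**Lemma 8.** A purge never sets the weight of $\mathcal H$ to zero, and it multiplies the total weight by at most $1-1/(4n)$.

**Step-II: Failures and delays are limited.**

**Lemma 9.** There are at most $8J$ purges, so the cap of $9J$ runs never blocks a run. The guess $\mathcal H$ is boosted at most $4JZ/n$ times.

**Step-III: The duration of a leg.**

**Lemma 10.** If Algorithm 2 returns, it has increased the merit by at least $2\eta$. Moreover, there is a bound
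$$\tau=O\big(\kappa JSb+\kappa\lambda^4J(S+B)\big)$$
with the following property. If the node has started by time $t$ and all honest nodes help it throughout $[t,t+\tau]$, then by time $t+\tau$ it has returned or sent a candidate.

### C.2 Proof of the theorem

*Workload.* In every execution, a node computes at most

- $9nJSb$ gradients to help others;
- $JZ$ gradients in its solo thread;
- $O(\lambda^4J(S+B))$ gradients in its team thread;
- $V=O(\lambda nN^3(T+B))$ gradients to examine at most $nN$ batons and $n$ candidates.

By (3) and $n/N\le2\kappa$, their sum obeys the stated bound.

*Correctness.* By Lemma 2(iii), the point held by an honest node $i$ has merit at least $(k_i-1)\eta$. Together with Lemma 10, this shows that every baton of index $k$ sent by an honest node has merit at least $k\eta$. Every honest node that checks such a baton accepts it. Outputs are valid by Lemma 2(iv).

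*Running time.* The slot that examines batons and candidates computes at most $V$ gradients overall. Hence there is a bound $\tau'=O(\kappa V)$ with two properties. Within time $\tau'$ of an honest node sending a candidate, all honest nodes have output. Within time $\tau'$ of an honest node sending a baton of index $k\le N$, all honest nodes have $k_i\ge k$.

For $k\le N$, let $t_k$ be the first time at which all honest nodes have $k_i\ge k$ or all have output. Let $t_{N+1}$ be the first time at which all have output. Then $t_1=0$, and we claim that $t_{k+1}\le t_k+\tau+\tau'$. We may assume that some honest node has not output at time $t_k$.

Suppose first that some honest node has $k_i\ge k+2$ by time $t_k+\tau$. It has then broadcast a baton of index at least $k+1$, and the claim follows.

Otherwise all honest nodes have $k_i\in\{k,k+1\}$ throughout $[t_k,t_k+\tau]$, so they all help the members of $\mathcal C_k$. An honest member of $\mathcal C_k$ has started by time $t_k$. By Lemma 10, it sends a candidate or a baton of index $k+1$ by time $t_k+\tau$. For $k=N$, the second outcome is excluded by (2). The claim follows again.

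The running time is therefore at most $N(\tau+\tau')$. By (3) and $\kappa N\le n$,
$$N\tau=O\Big(\frac{\kappa\lambda}hTB+\lambda^4n^3(T+B)\Big),\qquad N\tau'=O\big(\lambda n^5(T+B)\big).\qquad∎$$

### C.3 Proofs of the lemmas

*Proof of Lemma 8.* The segment did not pass, so its slope is below $4\nu$. The slope of an interval is the mean of the slopes of its halves. Each halving therefore increases the slope by at most $\nu/\log_2S$, and the selected move has slope below $5\nu$.

Probe returned a vector, so $\|\nabla Q(x_s)\|>28\nu$. Lemma 2(i) now gives $\|g_s-\nabla Q(x_s)\|>11\nu$.

Since $\|g_{\mathcal H}-\tilde g\|\le2\nu$, the guess $\mathcal H$ is spared. Every spared guess in $\mathcal G_s$ has its estimate within $3\nu$ of $\nabla Q(x_s)$. Suppose that the spared guesses held more than half of the weight of $\mathcal G_s$ at the time of the move. Lemma 1(i) would then give $\|g_s-\nabla Q(x_s)\|\le9\nu$, a contradiction. So the purged guesses held at least a fraction $1/(2n)$ of the total weight at that time.

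Between the move and the purge, no weight decreases and the solo thread computes at most $Z$ gradients. Boosts occur only while the complete guesses hold less than a fraction $1/n$ of the weight. Each gradient of the solo thread thus multiplies the total weight by at most $1+1/(nZ)$. The total has grown by a factor of at most $e^{1/n}<2$, so the purge removes at least a fraction $1/(4n)$ of it. ∎

*Proof of Lemma 9.* Let $X$ be the number of boosts of $\mathcal H$ and $Y$ the number of purges. The total weight starts at $\binom nh\le e^n$, and the solo thread computes at most $JZ$ gradients. The weight of $\mathcal H$ is at most the total weight, so Lemma 8 gives
$$\Big(1+\frac1Z\Big)^X\le e^n\Big(1+\frac1{nZ}\Big)^{JZ}\Big(1-\frac1{4n}\Big)^Y .$$
Taking logarithms and using $J=n^2$, we get $\frac X{2Z}+\frac Y{4n}\le2n$. Hence $Y\le8J$ and $X\le4JZ/n$. Every run starts at the beginning of one of the $J$ repetitions or after a purge, so at most $9J$ runs are needed. ∎

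*Proof of Lemma 10.* A move of the solo thread starts from a gradient of norm above $28\nu$ and uses an estimate with error at most $\nu$. Its slope is therefore at least $25\nu$. A segment delivered by the team thread has passed. By Lemma 2(ii), each of the $J$ repetitions increases the merit by at least $S\rho\nu$, for a total of at least $2\eta$.

Every slot receives a step every $O(\kappa)$ units of time. While the leg is unfinished, the team thread is in one of three states. We bound the time spent in each state while all honest nodes are helping.

1. *It is executing items 2–4.* There are at most $9J$ runs, so this takes time $O(\kappa\lambda^4J(S+B))$ in total.
2. *It is waiting and $\mathcal H$ is not complete.* The current request has the highest number so far, so all members of $\mathcal H$ answer it within time $O(\kappa b)$. There are at most $9JS$ requests, so the total is $O(\kappa JSb)$.
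3. *It is waiting and $\mathcal H$ is complete.* Each gradient of the solo thread then boosts $\mathcal H$, and such a gradient is computed every $O(\kappa)$ units of time. There is at most one such period per request. By Lemma 9 and (3), the total is $O(\kappa(JZ/n+JS))=O(\kappa JSb)$.

Any $\tau$ larger than the sum of these three bounds has the required property. ∎
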